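# Lot-sizing with constant batches and upper bounds: a linear size formulation for fixed batch size

Claude

*Autonomous unpublished manuscript*

## Abstract

Stephan [6] gave a linear program of size $\mathcal O(n^2\min\{n,C\})$ for lot-sizing with $n$ periods and batch size $C$. He remarked that his aggregation by remainders appears to be of no use once the number of batches per period is bounded. We show that remainders still suffice if they are taken modulo a suitable multiple of $C$. Let $m\le\min\{n+1,C\}$ be the number of distinct remainders of the cumulative demands modulo $C$. For arbitrary upper bounds, and without backlogging, we describe the convex hull of the solutions by a linear program of size $\mathcal O(nm^2)$ and by another of size $\mathcal O(nm\log n)$. The first is linear in $n$ for fixed $C$. Its modulus has order $mC$, and an example shows that this order cannot be lowered.

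**Keywords:** compact formulation, lot-sizing, constant batch size, upper bounds

We consider *lot-sizing with bounded constant batches*. The data are $n\ge2$ periods, a batch size $C\in\mathbb N$, demands $d_t\in\mathbb Z_+$, bounds $b_t\in\mathbb Z_+$, and costs $h_t,p_t,f_t$ of any sign. With stock $s_t$, production $x_t$ and number of batches $y_t$, the problem is

$$
\begin{aligned}
\text{(LBB)}\qquad \min\ &\sum_{t=1}^n(h_ts_t+p_tx_t+f_ty_t)\\
\text{s.t.}\ &s_0=s_n=0,\quad s_{t-1}+x_t=d_t+s_t,&&t=1,\dots,n,\qquad(1)\\
&s_t\ge0,\quad 0\le x_t\le Cy_t,\quad y_t\in\{0,\dots,b_t\},&&t=1,\dots,n.
\end{aligned}
$$

We assume that it is feasible and write $P$ for the convex hull of its solutions. A linear program is *exact* if its feasible region projects onto $P$. Its *size* is its number of variables and constraints. Let $D_t:=d_1+\dots+d_t$, and let $m$ be the number of distinct remainders of $D_0,\dots,D_n$ modulo $C$. *Time* $t$ is the end of period $t$, and $(u,v]$ denotes the periods $u+1,\dots,v$.

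Pochet and Wolsey [4] found linear programs of size $\mathcal O(n^3)$ for the constant capacity case $b_t=1$ and for the problem without bounds. Van Vyve obtained the same size for constant capacity with backlogging [7], and an $\mathcal O(n^3)$ algorithm for general $b_t$ [8]. Stephan [6] reduced the size to $\mathcal O(n^2\min\{n,C\})$ in the absence of bounds, by merging regeneration intervals with the same start and remainder. With bounds and general costs, we know of no published formulation of subcubic size.

Sizes that depend on a number of remainders also occur in the work of Conforti, Di Summa, Eisenbrand and Wolsey [1] on dual network systems. Relaxing an integer program to congruences goes back to Gomory [3], and Qu, Yan and Kuo [5] use remainders of the state to build cuts for multistage problems.

Our first formulation records the stock modulo $kC$, where $k\in\mathbb N$, and requires the quotient to be nonnegative only on average. Call an integer *admissible* if it is congruent modulo $C$ to some $D_l$. We build a digraph with layers $0,\dots,n$. Layer $t$ has a node for each $\rho\in\{0,\dots,kC-1\}$ such that $\rho+D_t$ is admissible, except that layers $0$ and $n$ contain only $\rho=0$. The set $E_t$ has an arc $a$ with *amount* $x(a)\in\{0,\dots,Cb_t\}$ from $\rho$ in layer $t-1$ to $\rho'$ in layer $t$ whenever the *carry*
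$$z(a):=\rho+x(a)-d_t-\rho'$$
is a multiple of $kC$. The program $(\mathrm{LP}_k)$ minimizes the objective of (LBB) subject to (1) and

$$
\begin{aligned}
&\lambda\ge0\text{ is a unit flow from layer }0\text{ to layer }n,&&&&(2)\\
&x_t=\sum_{a\in E_t}x(a)\lambda_a,\qquad \sum_{a\in E_t}\Big\lceil\frac{x(a)}C\Big\rceil\lambda_a\le y_t\le b_t,&&t=1,\dots,n,&&(3)\\
&\sum_{i\le t}\sum_{a\in E_i}z(a)\lambda_a\ge0,&&t=1,\dots,n.&&(4)
\end{aligned}
$$

**Theorem 1.** *$(\mathrm{LP}_k)$ can be written with size $\mathcal O(nkm)$, and it is exact if $k\ge960m$. Hence $P$ has an exact formulation of size $\mathcal O(nm^2)$.*

Since $P$ can have dimension $\Omega(n)$, this size has the best possible order for fixed $C$. We have not optimized the constant, but the order of $k$ is tight.

**Theorem 2.** *For all $N\ge2$ and $C\ge N+2$ there is an instance with positive demands, $n=2N+3$ and $m\le N+3$ for which $(\mathrm{LP}_k)$ is not exact for any $k<N$.*

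*Proof.* The periods are $U_0,\dots,U_N,V_0,\dots,V_N,W$. The cumulative demand is $j+1$ at $U_j$ for $j<N$, $C+1$ at $U_N$, $C+2+j$ at $V_j$, and $(N+2)C$ at $W$. The bound is $N$ in $V_0$ and $W$, and $1$ elsewhere.

For $i=1,\dots,N$, let path $i$ produce $i$ in $U_0$, $C$ in $U_i$, $C-i$ in $V_i$, and $NC$ in $W$. Its stock is nonnegative except for the value $-1$ at $V_{i-1}$. Path $0$ is path $1$ with the amount $NC$ moved from $W$ to $V_0$. Its stock is nonnegative, and is at least $NC-1\ge kC$ at every $V_j$. The cumulative carry of a path with stock $s$ is $kC\lfloor s/(kC)\rfloor$. So the average of the $N+1$ paths, each with $y=\lceil x/C\rceil$, is feasible for $(\mathrm{LP}_k)$.

Suppose this point is the mean of a random solution of (LBB). Any valid inequality that is tight in the mean is then always tight. Hence $x=Cy$ in $U_1,\dots,U_N,V_0,W$, and exactly one period $U_I$ with $I\ge1$ has a batch. Feasibility gives $x_{U_0}\ge I$, so $x_{U_0}=I$. Total production is a multiple of $C$. Therefore at least one, and thus exactly one, period $V_J$ with $J\ge1$ has a batch, and it produces $C-I$.

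The means show that $I$ and $J$ have the same distribution and that $\mathbb E[I\mid J]=J$. So $\mathbb E(I-J)^2=\mathbb EI^2-\mathbb EJ^2=0$. With $I=J$, the demand up to $V_{I-1}$ forces $y_{V_0}\ge1$. But the mean of $y_{V_0}$ is $N/(N+1)$. $\square$

In this example the carry of one path covers $N$ shortages in succession. The second formulation prevents such reuse by colouring the carries, in the manner of an interval tree. For $0<\mu<n$, let $2^h$ be the largest power of two dividing $\mu$, and put $J_\mu:=\{t: 0<t<n,\ |t-\mu|<2^h\}$. Each time lies in $\mathcal O(\log n)$ of these sets.

Set $k:=120$. Layer $t$ now has nodes of colour $0$ with $0\le\rho<20C$. For each $\mu$ with $t\in J_\mu$, it also has nodes of colour $\mu$ with $20C\le\rho<140C$. Admissibility, the end layers, amounts and carries are as before. An arc of $E_t$ may lead from a colour to itself, from $0$ to $\mu$ if $t\le\mu$, and from $\mu$ to $0$ if $t>\mu$. Let $E_t^0$ consist of the arcs with both ends of colour $0$, and let $E_t^\mu$ consist of those with an end of colour $\mu\ge1$. The program $(\mathrm{LP}^*)$ has the constraints (1)–(3) and

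$$
\sum_{a\in E_t^0}z(a)\lambda_a=0,\qquad\sum_{i\le t}\sum_{a\in E_i^\mu}z(a)\lambda_a\ge0\qquad\text{for all }t\text{ and all }\mu\ge1\text{ with }E_t^\mu\neq\emptyset.\tag{5}
$$

**Theorem 3.** *$(\mathrm{LP}^*)$ is exact and can be written with size $\mathcal O(nm\log n)$.*

We begin with the easier parts of Theorems 1 and 3.

**Lemma 1.** *The projections of $(\mathrm{LP}_k)$ and $(\mathrm{LP}^*)$ contain $P$, and the programs can be written with the stated sizes.*

*Proof.* At a vertex of $P$, at most one period between consecutive times of zero stock has $0<x_t<Cy_t$, since otherwise production could be shifted in both directions (cf. [2]). So all cumulative productions are admissible. For $(\mathrm{LP}_k)$, follow the nodes $\rho_t=s_t\bmod kC$.

For $(\mathrm{LP}^*)$, consider each maximal interval of times with $s_t\ge20C$. Colour it by its unique element $\mu$ divisible by the highest power of two. The interval lies in $J_\mu$. Give the other times colour $0$, and follow the nodes with $\rho_t\equiv s_t\pmod{kC}$. The cumulative carry of colour $\mu$ is $s_t-\rho_t\ge0$ on its interval and zero elsewhere. Arcs of colour $0$ have carry zero. Thus (5) holds.

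For the sizes, fix a period with $b_t\ge1$ and, in $(\mathrm{LP}^*)$, an allowed pair of colours. Identify a node of layer $i$ with $(\rho+D_i)\bmod kC$. We replace the arcs by a network of size $\mathcal O(km)$.

Write $b_t-1=g+hk$ with $h\in\mathbb Z_+$ and $0\le g<2k$, where $g\ge k$ if $h>0$. A path either produces nothing or passes through three stages:

1. It adds $0$ or $hk$ full batches.
2. It adds between $0$ and $g$ full batches.
3. It adds one batch with an amount in $[0,C]$ and ends at an admissible number.

Stage 1 consists of pairs of parallel arcs. In stages 2 and 3, a point $q$ must reach exactly the points of $[q,q+w]$ in a set $S$, where $(S,w)$ is $(q+C\mathbb Z,gC)$ or (the admissible integers, $C$). For $w>0$ we use the usual splitting of a sliding window. Cut the line into cells $[iw,(i+1)w)$. In each cell, link the points of $S$ by an increasing chain and by a separate decreasing chain. Let $q$ enter the increasing chain at $q$ and the decreasing chain at $q+w$. Let every chain node exit to its remainder modulo $kC$. Only admissible points below $3kC$ are needed.

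Amount, number of batches and carry are additive along these paths, and every path satisfies $0\le x\le Cy\le Cb_t$. Conversely, every original arc, with $y=\lceil x/C\rceil$, is a convex combination of paths with the same ends. So the projection is unchanged. $\square$

It remains to show that, for each objective, neither program has a smaller value than (LBB). Eliminating the stocks gives unit costs $e_t:=p_t+\sum_{i\ge t}h_i$. We may assume $f_t\ge0$, because $f_t<0$ makes $y_t=b_t$ optimal in all the programs, and then $f_t$ can be replaced by $0$. **From now on, quantities are measured in units of $C$.**

Give period $t$ a set of $b_t$ *slots*. A slot $j$ inherits the costs $e_j,f_j$ of its period and has *full cost* $F_j:=e_j+f_j$. A *plan* $\xi$ assigns an amount $\xi_j\in\{0,1/C,\dots,1\}$ to each slot, such that the final stock $s_n$ is an integer. Its stocks $s_t$ may be negative. Its cost is
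$$c(\xi):=\sum_{j:\,\xi_j>0}(f_j+e_j\xi_j).$$
Up to a constant, the value of (LBB) is the least cost $\mathrm{OPT}$ of a plan with $s\ge0$ and $s_n=0$.

Fix $\Gamma$ larger than all $|F_j|$ and all $2|c(\xi)|$, and put $\hat c:=c+\Gamma s_n$. A solution of either linear program decomposes into a random path. This gives a random plan with $s_n\in k\mathbb Z$ and $\mathbb Es_n=0$, whose expected cost is at most the objective value. We must therefore prove
$$\mathbb E\,\hat c\ge\mathrm{OPT}.\tag{6}$$

Two exchanges will be used throughout. Let $S$ be a set of slots.

**(E1)** If $F_j\ge\theta$ on $S$ and $\sum_S\xi_j\ge1$, then one unit can be removed from $S$, saving at least $\theta$. Empty the used slot with least $e_j$, and take the rest from the others.

**(E2)** If $F_j\le\theta$ on $S$ and $\sum_S(1-\xi_j)\ge1$, then one unit can be added to $S$ at cost at most $\theta$. Fill an empty slot if there is one. Otherwise only unit costs $e_j\le\theta$ arise.

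Next, we fix a reference plan. Let $O$ be a set of $\lceil D_n\rceil$ slots of least total full cost such that filling exactly these slots gives stocks $r_t\ge0$. Then $r_0=0$ and $r_n<1$. Optimality implies:

**(O)** If $j\in O$ lies in period $u$, $j'\notin O$ lies in period $v$, and $r_t\ge1$ whenever $u\le t<v$, then $F_j\le F_{j'}$.

A time $t$ is a *cut* if $r_t<2$, and it is *low* if $r_t<8$. The periods between consecutive cuts form a *block*. For each period $t$ we define two prices.

- $\pi_t^+$ is the second smallest full cost, counted with multiplicity, of the slots outside $O$ that lie in or before the block of $t$. It is $\Gamma$ if there are fewer than two such slots.
- $\pi_t^-$ is the second largest full cost of the slots of $O$ that lie in or after the block of $t$. It is $-\Gamma$ if there are fewer than two such slots.

Both prices are nonincreasing in $t$ and constant on blocks. By (O), every cost in the second list is at most every cost in the first, so $\pi_t^-\le\pi_t^+$.

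A *trade* in period $t$ is the purchase of one unit at price $\pi_t^+$ or the sale of one unit at price $\pi_t^-$. For a plan with trades, let $\sigma_t$ be the stock including the trades. We always require $\sigma_n=0$.

**Lemma 2.** *A plan with trades and with $\sigma\ge0$ costs at least $\mathrm{OPT}$.*

*Proof.* Take a counterexample with the fewest trades. Consider a trade in period $t$, and let $(a,b]$ be the block of $t$.

Suppose it is a purchase at price $\theta<\Gamma$. Two slots outside $O$ in periods up to $b$ have full cost at most $\theta$. Let $u$ be the last time before both with $r_u<1$. Then $u\le a$. By (O), all slots of $O$ after $u$, and hence all selling prices after $u$, are at most $\theta$ in cost. Let $v\ge t$ be the first time with $\sigma_v<1$. There is no sale in $(u,v]$, for it could be cancelled against the purchase. If $o$ denotes the number of slots of $O$ in $(u,v]$, production in $(u,v]$ is therefore less than
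$$D_v-D_u<o+1-r_v.$$
If $v\ge b$, at least $o+2$ slots in $(u,v]$ have $F_j\le\theta$. If $v<b$, at least $o$ do, and $r_v\ge2$. In both cases (E2) replaces the purchase and keeps $\sigma\ge0$, a contradiction.

Suppose it is a sale at price $\theta>-\Gamma$. Two slots of $O$ after time $a$ have full cost at least $\theta$. Let $v$ be the first time after both with $r_v<1$. Then $v\ge b$. By (O), all slots outside $O$ up to $v$, and hence all purchases up to $v$, cost at least $\theta$. Let $u<t$ be the last time with $\sigma_u<1$. There is no purchase in $(u,v]$, so production there exceeds
$$D_v-D_u>o+r_u-1.$$
If $u\le a$, at most $o-2$ slots in $(u,v]$ have $F_j<\theta$. If $u>a$, at most $o$ do, and $r_u\ge2$. Now (E1) replaces the sale, again a contradiction.

So every trade adds $\Gamma$ to the cost. By the choice of $\Gamma$ there is no trade, and the plan is no counterexample. $\square$

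We now allow shortages against a fee. For a slot $j$ of period $t$, put $\eta_j:=(F_j-\pi_t^-)^+$ if $j\in O$, and $\eta_j:=(\pi_t^+-F_j)^+$ otherwise. With $\pi^\pm_{n+1}:=\pi_n^\pm$, let
$$\omega_t:=(\pi_t^+-\pi_{t+1}^+)+(\pi_t^--\pi_{t+1}^-)+\sum_{j\text{ in period }t}\eta_j.$$
For a low time $0<t<n$, let $t^-$ and $t^+$ be the previous and the next time with the same value of $r$. Let $\Omega_t:=\sum_{i\in(t^-,t^+]}\omega_i$, or $\Omega_t:=\infty$ if one of these times does not exist. The *fee* is
$$\nu_t:=4\min\{\pi_t^+-\pi_{t+1}^-,\ \Omega_t\}.$$
At all other times $\nu_t:=0$.

**Lemma 3.** *(a) Suppose a plan with trades has $\sigma_t\ge-4$ at low times and $\sigma_t\ge0$ at all other times. Then its cost plus $\sum_{t:\,\sigma_t<0}\nu_t$ is at least $\mathrm{OPT}$.*

*(b) For $1\le u\le v\le n$ we have $\sum_{u\le t<v}\nu_t\le\kappa(\pi_u^+-\pi_v^-)$, where $\kappa:=320m$.*

*Proof.* (a) Call $t$ a *shortage* if $\sigma_t<0$. By Lemma 2 and induction, it suffices to remove some shortages, creating none, at a cost of at most their fees.

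Buying four units in period $t$ and selling them in period $t+1$ removes the shortage $t$. So we may assume that $\nu_t=4\Omega_t<\infty$ for every shortage. Choose a shortage $t$ with least $r_t=:r$.

List all slots and trades in chronological order, in any order within a period, and call them *steps*. The *level* after a step is the net amount obtained so far minus the number of slots of $O$ passed. A step changes the level by at most $1$, and the level at time $i$ is $\sigma_i-r_i$.

Take the maximal stretch around time $t$ on which the level is below $-r$. The first and last times with $r_i=r$ are not shortages, so some step enters the stretch and some step leaves it. Let $L$ consist of these two steps and those in between. The levels before and after $L$ lie in $[-r,1-r)$.

All times inside the stretch have $r_i\ge r$, by the choice of $t$. Those with $r_i=r$ are shortages $t_1<\dots<t_h$. The steps of $L$ lie in the periods $u:=t_1^-+1,\dots,v:=t_h^+$, and
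$$\Omega:=\omega_u+\dots+\omega_v\le\Omega_{t_1}+\dots+\Omega_{t_h}.$$

If $\pi_v^+<\pi_u^-$, then $\pi_u^+-\pi_v^-\le\Omega$. Buying four units in period $u$ and selling them in period $v$ removes $t_1,\dots,t_h$ at cost at most $4\Omega$.

Otherwise we change the costs on $L$ temporarily. Purchases cost $\pi_v^+$ and sales earn $\pi_u^-$. We lower $e_j$ by $\eta_j$ for $j\in O$, and raise it by $\eta_j$ for $j\notin O$. Then $F_j\le\pi_u^-$ on $O$ and $F_j\ge\pi_v^+$ outside $O$. None of the following operations on $L$ increases the changed cost:

1. Shift production between partly filled slots until at most one is left. This uses concavity of the slot costs.
2. Fill each empty slot of $O$ and add a sale.
3. Empty each full slot outside $O$ and add a purchase.
4. Cancel purchases against sales.

Now only the trades and the partly filled slot change the level. The total change and the change in that slot both have absolute value less than $1$. So at most one trade is left, and if there is one, the slot moves the level in the opposite direction. Put a purchase at the start of $L$, or a sale at its end. The level then never falls below $-r$, so the stretch contains no shortage. The true cost has grown by at most
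$$(\pi_u^+-\pi_v^+)+(\pi_u^--\pi_v^-)+\sum_{j\in L}\eta_j\le\Omega.$$

(b) Put $G:=\pi_u^+-\pi_v^-$. For slots $j\notin O$ in periods $t\in[u,v)$, the intervals $(F_j,\pi_t^+)$ lie in $[\pi_v^-,\pi_u^+]$. They are pairwise disjoint, because $\pi_t^+$ is a second smallest cost. The same holds for the intervals $(\pi_t^-,F_j)$ with $j\in O$. Hence $\sum_{u\le t<v}\omega_t\le4G$.

Consider the times in $[u,v)$ with a given value of $r$. The first and the last have fee at most $4G$ each. For the others, the intervals $(t^-,t^+]$ lie in $[u,v)$ and cover no period more than twice, so their fees sum to at most $32G$. Finally, $r_t\equiv-D_t\pmod1$, so $r$ takes at most $8m$ values at low times. $\square$

We turn Lemma 3 into a lower bound for arbitrary plans. For $\theta\in(-\Gamma,\Gamma)$ put
$$\alpha_\theta:=|\{t\le n:\pi_t^->\theta\}|,\qquad\beta_\theta:=|\{t\le n:\pi_t^+>\theta\}|,\qquad I_\theta:=\{\alpha_\theta,\dots,\beta_\theta\}.$$
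Both ends of $I_\theta$ are cuts, and both are nonincreasing in $\theta$. All integrals below are over $(-\Gamma,\Gamma)$.

For a plan, let $\Delta_t:=s_t-r_t$. For $u<v$, the following two *moves* bring the plan closer to the reference plan in $\ell_1$-distance.

*Lowering.* If $\Delta_v-\Delta_u\ge2$, the slots outside $O$ in $(u,v]$ produce at least $2$, and at most one of them has $F_j<\pi_v^+$. By (E1) we can remove one unit there, so that $\hat c$ falls by at least $\Gamma+\pi_v^+$. This is the measure of $\{\theta:\beta_\theta\ge v\}$.

*Raising.* If $\Delta_u-\Delta_v\ge2$, then in the same way (E2) adds one unit to the slots of $O$ in $(u,v]$, and $\hat c$ grows by at most $\Gamma+\pi_{u+1}^-$. This is the measure of $\{\theta:\alpha_\theta>u\}$.

Let $\varepsilon_t\in[0,4]$ be numbers that vanish unless $t$ is low and $0<t<n$. Define
$$
\begin{aligned}
A_\theta&:=\max\big\{\Delta_{t_0}-\Delta_{t_1}+\Delta_{t_2}-\dots+\Delta_{t_{2l}}-12(l+1)\ :\ l\ge0,\ t_0\le\dots\le t_{2l}\text{ in }I_\theta\big\},\\
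B_\theta&:=\big\lfloor\min\{s_t+\varepsilon_t: t\in I_\theta,\ t\text{ low}\}\big\rfloor,
\end{aligned}
$$
and let $\Psi_\theta:=\max\{A_\theta,B_\theta\}$.

**Lemma 4.** *Every plan satisfies* $\displaystyle\hat c+\sum_{t:\,\varepsilon_t>0}\nu_t\ge\mathrm{OPT}+\int\Psi_\theta\,d\theta$.

*Proof.* Keep $\varepsilon$ fixed. Among the plans minimizing $H:=\hat c-\int\Psi_\theta\,d\theta$, take one closest to the reference plan. Then any move, or pair of moves, must increase $H$.

A move changes $\Delta$ by a nondecreasing sequence in $[0,1]$, which is added in a raising and subtracted in a lowering. The alternating sums of such a sequence, as in $A_\theta$, lie in $[0,1]$. So raising decreases no $\Psi_\theta$, and lowering decreases each by at most $1$.

*Step 1: if $u<t<v$ and $(u,v]$ is a block, then $\Delta_t>\min\{\Delta_u,\Delta_v\}-2$.* Otherwise, raise on $(u,t]$ and lower on $(t,v]$. Then $\hat c$ falls by at least $\pi_v^+-\pi_v^-$, the measure of the $\theta$ with $u,v\in I_\theta$. Only these $\Psi_\theta$ can fall, each by at most $1$. So $H$ does not increase, a contradiction.

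It follows that for every $t\in I_\theta$,
$$\text{some cut }t^*\in I_\theta\text{ has }s_{t^*}+\varepsilon_{t^*}<\Delta_t+8.\tag{7}$$
If $t$ is not low, then $s_t\ge\Delta_t+8$. So the restriction to low times in $B_\theta$ does not matter for this plan.

*Step 2: $\Delta_v-\Delta_u<11$ whenever $u<v$ lie in a common $I_\theta$.* Take a violating pair with least $v$. Let $v'<v$ be the last time with $\Delta_{v'}\le\Delta_v-2$, and lower on $(v',v]$. The saving pays for all $\theta$ with $\beta_\theta\ge v$, and those with $\beta_\theta\le v'$ are unaffected. It suffices to show that $\Psi_\theta$ does not fall when $v'<\beta_\theta<v$.

In that case $u\in I_\theta$, by monotonicity of the ends. By (7), the minimum in $B_\theta$ is below $\Delta_v-3$. At times strictly between $v'$ and $v$, the value of $\Delta$ exceeds $\Delta_v-3$ even after the move. Thus $B_\theta$ is unchanged.

By the choice of $v$, $\Delta$ rises by less than $11$ within $I_\theta$. So $A_\theta=\Delta_t-12$, where $t$ maximizes $\Delta$ on $I_\theta$. If $t\le v'$, then $A_\theta$ does not fall. If $t>v'$, then $\Delta_t<\Delta_v$, so $\Delta>\Delta_t-2$ at later times of $I_\theta$, while $\Delta>\Delta_t-11$ at earlier ones. Hence $A_\theta<\min_{I_\theta}\Delta-1<B_\theta$. In both cases $\Psi_\theta$ does not fall.

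*Step 3: $\Delta_u-\Delta_v<11$ whenever $u<v$ lie in a common $I_\theta$.* Take a violating pair with largest $u$. Let $u'>u$ be the first time with $\Delta_{u'}\le\Delta_u-2$, and raise on $(u,u']$. It suffices to show that $\Psi_\theta$ grows by $1$ whenever $\alpha_\theta>u$. This is clear if $\alpha_\theta\ge u'$.

If $u<\alpha_\theta<u'$, then $\Delta$ varies by less than $11$ on $I_\theta$, so $\Psi_\theta=B_\theta$. Moreover $v\in I_\theta$, and by (7) the minimum in $B_\theta$ is below $\Delta_u-3$. Strictly between $u$ and $u'$ we have $\Delta>\Delta_u-2$. From $u'$ on, the stock grows by $1$. Hence $B_\theta$ grows by $1$.

*Step 4.* By Steps 2 and 3, $\Psi_\theta=B_\theta$ for all $\theta$. Thus $\Psi_\theta=-\max_{I_\theta}g$, where $g_t:=-\lfloor s_t+\varepsilon_t\rfloor$. We now add trades to the plan.

Move a window of times from $\{0\}$ to $\{n\}$, advancing one end by one at each step, so that it passes through all the $I_\theta$. When the right end moves to $t$, buy in period $t$ as many units as the maximum of $g$ over the window grows. When the left end moves to $t$, sell in period $t$ as many units as this maximum falls. The net number of units bought so far always equals the maximum.

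After a purchase in a period later than $t$, the maximum is attained later than $t$, so no sale in a period up to $t$ follows. Hence there is a window containing $t$ at which exactly the trades of periods up to $t$ have been made. This gives $\sigma_t\ge s_t+g_t\ge-\varepsilon_t$. Also $\sigma_n=0$.

For each $\theta$, the purchases up to $\beta_\theta$ minus the sales up to $\alpha_\theta$ equal $-\Psi_\theta$. Writing the prices as measures, as in the two moves, shows that the trades cost $\Gamma s_n-\int\Psi_\theta\,d\theta$. The total cost is therefore $H$, and Lemma 3(a) finishes the proof. $\square$

*Proof of Theorem 1.* Put
$$\Lambda_t:=\max_{t\le v\le n}\Big(\pi_v^-+\frac1\kappa\sum_{t\le i<v}\nu_i\Big).$$
Lemma 3(b) gives $\pi_t^-\le\Lambda_t\le\pi_t^+$. We also have $\Lambda_t=\max\{\pi_t^-,\Lambda_{t+1}+\nu_t/\kappa\}$ for $t<n$. So $\Lambda_t-\Lambda_{t+1}\ge\nu_t/\kappa$, and $\Lambda_t=\Lambda_{t+1}$ unless $t$ is low. Consequently $\tau_\theta:=|\{t:\Lambda_t>\theta\}|$ is a low time in $I_\theta$, and $\{\theta:\tau_\theta=t\}$ has measure at least $\nu_t/\kappa$.

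Let $Z_t:=k\lfloor s_t/k\rfloor$. For a path, this is the cumulative carry, so $\mathbb EZ_t\ge0$ by (4). Thus (6) follows if every plan with $s_n\in k\mathbb Z$ satisfies
$$\hat c\ge\mathrm{OPT}+\frac13\int(Z_{\alpha_\theta}+Z_{\beta_\theta}+Z_{\tau_\theta})\,d\theta.\tag{8}$$

We omit the index $\theta$. Suppose some $t\in I$ has $\Delta_t\le\min\{\Delta_\alpha,\Delta_\beta\}-2$. Raise on $(\alpha,t]$ and lower on $(t,\beta]$. This keeps $s_n$ and decreases no stock. It does not increase $\hat c$, since $\pi^-_{\alpha+1}\le\theta<\pi_\beta^+$. After finitely many such operations we may therefore assume
$$s_t>\min\{s_\alpha,s_\beta\}-4\qquad\text{for all }\theta\text{ and all }t\in I.\tag{9}$$

Let $\varepsilon_t:=(-s_t)\bmod k$ if $t$ is low and this remainder is at most $4$. Let $\varepsilon_t:=0$ otherwise. Put $Z_t':=Z_t+k$ if $\varepsilon_t>0$, and $Z_t':=Z_t$ otherwise. Since $k\ge3\kappa$,
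$$\sum_{t:\,\varepsilon_t>0}\nu_t\le\frac13\int(Z_\tau'-Z_\tau)\,d\theta.$$
By Lemma 4, it remains to show that $(Z_\alpha+Z_\beta+Z_\tau')/3\le\Psi$.

Let $z$ be the largest of these three multiples of $k$. If $Z_\alpha=Z_\beta=z$, then (9) gives $s_t+\varepsilon_t\ge z$ for all low $t\in I$, so $B\ge z$. Otherwise the average is at most $z-k/3$. As $z\le\max_I\Delta+12$, this is at most $\max_I\Delta-12\le A$. $\square$

*Proof of Theorem 3.* We use Lemma 4 with $\varepsilon=0$. Fix $\theta$ and omit it from the notation.

Give an arc of $E_t^\mu$, $\mu\ge1$, the weight $3/4$ if $[t,\mu]$ contains a low time, and the weight $1/4$ if $[\mu,t-1]$ contains a low time. All other arcs get weight $1/2$. For a path, let $w_t$ and $z_t$ be the weight and the carry of its arc in period $t$. Put $Z_t:=z_1+\dots+z_t=s_t-\rho_t\in120\,\mathbb Z$ and
$$G:=Z_\alpha+\sum_{t\in(\alpha,\beta]}w_tz_t.$$
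Within each colour, the coefficient of the carry in $G$ is nonnegative and nonincreasing in $t$. So (5) and summation by parts give $\mathbb EG\ge0$. To obtain (6), it suffices to prove $G\le\Psi$ for every path.

A *run* is a maximal interval of times at which the path has a nonzero colour $\mu$. By the rules for arcs, it contains $\mu$. The ranges of $\rho$ give
$$
\begin{aligned}
Z_t&<\Delta_t+8&&\text{if $t$ is low},\\
Z_t&<\Delta_t-12&&\text{if $t$ is low and lies in a run},\\
Z_t&>\Delta_t-20&&\text{if $t$ lies in no run}.
\end{aligned}\tag{10}
$$

Consider a run $\{u+1,\dots,v-1\}$ of colour $\mu$. If it contains a low time $\le\mu$, and $\tau$ is the last one, then the periods $(u,\tau]$ have weight $3/4$. If it contains a low time $\ge\mu$, and $\tau'$ is the first one, then the periods $(\tau',v]$ have weight $1/4$. Periods in no such interval have weight $1/2$.

Call the nonempty intersections of these intervals with $(\alpha,\beta]$ *pieces*. The *inner end* of a piece is its right end for weight $3/4$ and its left end for weight $1/4$. It is a low time in a run. A piece is *proper* if its other, *outer* end is neither $\alpha$ nor $\beta$. That end then lies in no run. Let $\alpha'$ be the inner end of the piece with outer end $\alpha$, or $\alpha':=\alpha$ if there is none. Define $\beta'$ likewise. Telescoping gives
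$$G=\frac14(Z_\alpha+Z_{\alpha'}+Z_{\beta'}+Z_\beta)+\frac14\sum_{\text{proper}}(Z_{\rm in}-Z_{\rm out}).\tag{11}$$

For a proper piece, put $\delta:=\Delta_{\rm in}-\Delta_{\rm out}$, and call the piece *steep* if $\delta\ge112$. By (10), $Z_{\rm in}-Z_{\rm out}<\delta+8$. So a proper piece that is not steep has $Z_{\rm in}\le Z_{\rm out}$.

*Case 1: some piece is steep.* Let $\bar\Delta$ be the average of $\Delta$ at $\alpha,\alpha',\beta',\beta$. By (10) and (11),
$$G\le\bar\Delta+8+\frac14\sum_{\rm steep}(\delta+8).$$
We use four sequences in the definition of $A$. Two start with $\alpha$ or $\alpha'$ and continue with the ends of the steep pieces of weight $3/4$. The other two list the ends of the steep pieces of weight $1/4$ and finish with $\beta'$ or $\beta$. Averaging yields
$$A\ge\bar\Delta-12+\frac12\sum_{\rm steep}(\delta-12).$$
Hence $A-G\ge-20+\sum_{\rm steep}(\delta/4-8)\ge0$.

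*Case 2: no piece is steep.* Suppose $G>\Psi$, and let $z:=\max\{Z_\alpha,Z_{\alpha'},Z_{\beta'},Z_\beta\}$. By (10), $A\ge\max_I\Delta-12>z-30$. So (11) forces all four values to equal $z$, and all proper pieces to have $Z_{\rm in}=Z_{\rm out}$. In particular $z=G>\max\{A,B\}$.

From $A<z$ we get $\Delta<z+12$ on $I$. By (10), every low time of $I$ that lies in a run has $Z_t<z$. Hence none of $\alpha,\alpha',\beta',\beta$ lies in a run, and all pieces are proper.

Moreover $\Delta_\alpha,\Delta_\beta>z-2$, and $\Delta_\alpha-\Delta_t+\Delta_\beta-24\le A<z$ for all $t\in I$. So $\Delta>z-28$ on $I$. By (10), every time of $I$ outside the runs has $Z_t>z-48$, and thus $Z_t\ge z$.

Finally, $B<z$ gives a low time $t\in I$ with $Z_t\le s_t<z$. It must lie in a run, and this run lies strictly between $\alpha$ and $\beta$. The run therefore yields a piece with $Z_{\rm in}<z\le Z_{\rm out}$, a contradiction. $\square$

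## 1 Extensions

Together, Theorems 1 and 3 give an exact formulation of (LBB) of size $\mathcal O(nm\min\{m,\log n\})$. For constant capacity lot-sizing this is $\mathcal O(n^2\log n)$ for every capacity, and $\mathcal O(n)$ for a fixed one. Three comments follow.

The difficulty noted in [6] is real: adding the bounds to an exact formulation of the unbounded problem need not describe $P$. Take $C=3$, $d=(0,1,2,2,2)$ and all $b_t=1$. Without bounds, $x=(3,0,0,2,2)$ and $x=(0,1,6,0,0)$ are solutions with $y=\lceil x/3\rceil$, and their midpoint has $y\le1$. If it were a mean of solutions of (LBB), each of them would satisfy $y_1+y_2=1$, $x_1=3y_1$, $x_2=y_2$, $x_3=3$ and $y_4+y_5=1$. Those with $y_2=1$ have total weight $1/2$ and need $x_4=3$. But the midpoint has $x_4=1$.

The unbounded problem with $f\ge0$ has the same optimum as (LBB) with bounds large enough to cover the total demand. It is therefore also solved by a linear program of size $\mathcal O(n\min\{n,C\}\log n)$, which improves the bound of [6] by a factor of order $n/\log n$.

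Theorem 2 limits only the programs $(\mathrm{LP}_k)$ and is not a lower bound for arbitrary formulations. We do not know whether size $\mathcal O(nm)$ is possible in the presence of upper bounds. Our proofs also do not cover backlogging.

## References

[1] Conforti, M., M. Di Summa, F. Eisenbrand and L. A. Wolsey, *Network formulations of mixed-integer programs*, Math. Oper. Res. **34** (2009), pp. 194–209.

[2] Florian, M. and M. Klein, *Deterministic production planning with concave costs and capacity constraints*, Management Sci. **18** (1971), pp. 12–20.

[3] Gomory, R. E., *Some polyhedra related to combinatorial problems*, Linear Algebra Appl. **2** (1969), pp. 451–558.

[4] Pochet, Y. and L. A. Wolsey, *Lot-sizing with constant batches: Formulation and valid inequalities*, Math. Oper. Res. **18** (1993), pp. 767–785.

[5] Qu, J., Y. Yan and Y.-H. Kuo, *Lattice-cut decomposition for multistage stochastic integer programs*, arXiv:2611.40531 (2026).

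[6] Stephan, R., *Smaller compact formulation for lot-sizing with constant batches*, report, Zuse Institute Berlin.

[7] Van Vyve, M., *Linear-programming extended formulations for the single-item lot-sizing problem with backlogging and constant capacity*, Math. Program. **108** (2006), pp. 53–77.

[8] Van Vyve, M., *Algorithms for single-item lot-sizing problems with constant batch size*, Math. Oper. Res. **32** (2007), pp. 594–613.
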